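# Exact Subdifferential Formulas for Bilevel Hyperparameter Optimization with Weighted Convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bilevel learning of the weights of finitely many convex penalties. The Forward–Backward calculus of Pérez-Aros, Vilches and Villacís encloses the limiting subdifferential of the upper-level objective in a residual-enlarged set. It gives equality under a regularity hypothesis that fails at biactive points. We prove equality whenever every limiting Jacobian of the vector of penalties is injective, and more generally under a transversality condition that accounts for symmetries. Strict complementarity, uniqueness of multipliers and second-order properties of the penalties are not needed. The formula is therefore exact, for all data and hyperparameters, for the weighted $\ell_1$ norm combined with arbitrary convex penalties, the generalized Lasso, the group Lasso and the weighted nuclear norm. We also obtain a subgradient from difference quotients and show that, for validation losses, it vanishes only at Fréchet stationary points. Finally, we show that the rank condition is sharp for smooth or polyhedral penalties, and that it can be dropped for generic data.

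**Keywords:** Bilevel Optimization, Variational Analysis, Coderivatives, Structured Sparsity

**MSC Classification:** 49J52, 49J53, 90C31, 62J07

## 1 Introduction

Many estimators in statistics and imaging solve a variational model

$$\min_{y\in\mathbb R^p}\ \varphi_x(y):=F(y)+G_x(y),\qquad G_x(y):=\sum_{i=1}^m\psi(x_i)g_i(y).\tag{1}$$

Here $F$ measures the fit to the training data, the convex penalties $g=(g_1,\dots,g_m)$ express prior information, and the hyperparameter $x$ sets their weights. If $S(x)$ is the solution of (1) and $L$ is a validation loss, the weights can be learned by solving

$$\min_{x\in\mathbb R^m}\ \Phi(x):=L(x,S(x)).\tag{2}$$

Sparsity-promoting penalties make $\Phi$ nonsmooth. At its kinks, the calculus rules for implicit mappings usually give only upper estimates of the limiting subdifferential $\partial\Phi$. A solution of the adjoint system may then fail to produce a subgradient. This paper gives conditions under which nothing is lost in the estimate.

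### 1.1 On exact calculus for nonsmooth lower-level problems

Coderivative formulas for solution maps are classically exact in two situations: under graphical regularity, and under ample parameterization, where the parameter enters only the smooth part of the optimality system, with surjective derivative; see [2, 3] and [4, Section 4.4]. In (1) the parameter multiplies the nonsmooth part, and regularity typically fails at kinks.

Recent work treats this difficulty in several ways. Bertrand et al. [5] and Solla and Royset [6] derive Jacobian formulas under strict complementarity or a relative interior condition. Bolte, Pauwels and Silveti-Falls [7] use conservative Jacobians, and Gfrerer, Kočvara and Outrata [8] use pseudosubgradients. Both constructions can produce vectors that are not subgradients. Suonperä and Valkonen [9, Lemma 3.6 and Corollary 3.8] obtain adjoint inclusions for set-valued optimality systems, with equality under graphical regularity.

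Our starting point is the work of Pérez-Aros, Vilches and Villacís [1]. From the Forward–Backward (FB) residual $R^\gamma$ of (1) they build a *residual-enlarged subdifferential*, and under a qualification condition they prove

$$\partial\Phi(\bar x)\subseteq\partial_R^\gamma\Phi(\bar x),\tag{3}$$

with equality if $R^\gamma$ is lower-regular. For the weighted $\ell_1$ norm they describe the larger set and compute elements of it [1, Lemma 12 and Corollary 13]. However, the normal cones in [1, Proposition 8 and Lemma 14] show that lower regularity fails as soon as one coordinate is biactive.

We prove that **(3) is an equality if all limiting Jacobians of $g$ at $S(\bar x)$ are injective**. For the weighted $\ell_1$ norm alone, equality could also be obtained by a local reduction to an amply parameterized variational inequality. That reduction relies on identifying an active set, whereas our penalties are arbitrary finite convex functions. We show instead that a linear perturbation of (1) can be traded for a change of weights, with a small *relative* error in the optimality gap.

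The paper is organized as follows.

- Section 2 recalls the tools we use.
- Section 3 proves the exact formula (Theorem 7), under a condition weaker than injectivity, and applies it to four families of regularizers.
- Section 4 extends the computable selection of [1] to general convex penalties and characterizes when the new selection vanishes.
- Section 5 proves a converse and a generic exactness result.

## 2 Preliminaries from Convex and Variational Analysis

We write $\mathbb B$ for the closed Euclidean unit ball, $e_j$ for the coordinate vectors and $\operatorname{co}$ for the convex hull. *Definable* means definable in a fixed o-minimal structure. Semialgebraic functions and the logistic loss belong to a common such structure.

### 2.1 Support functions

Let $\sigma(w;C):=\sup_{v\in C}\langle v,w\rangle$. If $C_1,C_2$ are compact convex sets containing the origin, then

$$\sigma(w;C_1\cap C_2)=\inf\{\sigma(u_1;C_1)+\sigma(u_2;C_2)\mid u_1+u_2=w\}.\tag{4}$$

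This is [10, Corollary 16.4.1]. No closure is needed because the right-hand side is finite and convex.

### 2.2 Subdifferentials and coderivatives

For a locally Lipschitz function $f$ and $\varepsilon\ge0$, let

$$\hat\partial_\varepsilon f(u):=\Big\{\xi\ \Big|\ \liminf_{\delta\to0}\frac{f(u+\delta)-f(u)-\langle\xi,\delta\rangle}{\|\delta\|}\ge-\varepsilon\Big\}.$$

The Fréchet subdifferential is $\hat\partial f:=\hat\partial_0f$. The limiting subdifferential $\partial f(u)$ consists of the limits of $\xi_k\in\hat\partial f(u_k)$ with $u_k\to u$, and the Clarke subdifferential is $\operatorname{co}\partial f(u)$. For a locally Lipschitz map $P$, the coderivative is

$$D^*P(u)(z):=\{\xi\mid(\xi,-z)\in N((u,P(u));\operatorname{gph}P)\}=\partial\langle z,P\rangle(u),$$

where $N$ is the limiting normal cone. The set $\partial_BP(u)$ of *limiting Jacobians* consists of the limits of $JP(u_k)$ along differentiability points $u_k\to u$.

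The following facts are taken from [4, Theorems 1.89 and 2.34] and [11, Corollaries 8.47 and 10.11].

**Lemma 1** *Let $f$ and $f_k$ be locally Lipschitz.*

*(i) If $u_k\to u$, $\varepsilon_k\to0$, $\xi_k\in\hat\partial_{\varepsilon_k}f(u_k)$ and $\xi_k\to\xi$, then $\xi\in\partial f(u)$.*

*(ii) If $f_k\to f$ uniformly near $u$ and $\xi\in\partial f(u)$, then along a subsequence there are $u_k\to u$ and $\xi_k\in\hat\partial f_k(u_k)$ with $\xi_k\to\xi$.*

*(iii) If $f=f(\lambda,a)$ and $\pi$ is the projection onto the $\lambda$-component, then $\partial[f(\cdot,a)](\lambda)\subseteq\pi\,\partial f(\lambda,a)$.*

## 3 Exact subdifferentials for bilevel hyperparameter learning

The hypotheses of [1] are in force throughout.

**Assumption 1** The function $F$ is $C^2$, and $\mu I\preceq\nabla^2F\preceq\Lambda_FI$ with $\mu>0$.

**Assumption 2** Each $g_i:\mathbb R^p\to\mathbb R$ is convex, and $\psi:\mathbb R\to\mathbb R_+$ is $C^1$ with $\psi'>0$.

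The map $\Psi(x):=(\psi(x_i))_{i=1}^m$ is thus a diffeomorphism onto an open subset of $(0,\infty)^m$. We fix $\gamma\in(0,\Lambda_F^{-1})$ and $\bar x$, and set

$$\bar\lambda:=\Psi(\bar x),\qquad\bar y:=S(\bar x),\qquad H:=\nabla^2F(\bar y).$$

Let $\ell$ be a Lipschitz constant of $g$ on $\bar y+\mathbb B$. The loss $L$ is strictly differentiable at $(\bar x,\bar y)$, and its gradients are always evaluated there.

The FB residual is $R^\gamma(x,y):=\gamma^{-1}\big(y-\operatorname{prox}_{\gamma G_x}(y-\gamma\nabla F(y))\big)$. Following [1, Definition 1], put

$$D^*_{R^\gamma}S(\bar x)(z):=\{x^*\mid(x^*,-z)\in D^*R^\gamma(\bar x,\bar y)(q)\text{ for some }q\}.$$

The chain rule [1, Lemma 4] and the definition of the enlarged subdifferential read

$$\partial\Phi(\bar x)=\nabla_xL+D^*S(\bar x)(\nabla_yL),\qquad\partial_R^\gamma\Phi(\bar x):=\nabla_xL+D^*_{R^\gamma}S(\bar x)(\nabla_yL).\tag{5}$$

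### 3.1 A tilt reformulation of the residual-enlarged coderivative

For $\lambda\in(0,\infty)^m$ and $a,z\in\mathbb R^p$, define

$$Y(\lambda,a):=\operatorname*{arg\,min}_y\{F(y)+\langle\lambda,g(y)\rangle+\langle a,y\rangle\},\qquad f_z:=\langle z,Y\rangle.$$

The objectives are locally uniformly coercive, so $Y$ is locally bounded. For $y=Y(\lambda,a)$ and $y'=Y(\lambda',a')$, adding the two quadratic growth inequalities gives

$$\mu\|y-y'\|^2\le\langle\lambda-\lambda',g(y')-g(y)\rangle+\langle a-a',y'-y\rangle.\tag{6}$$

Hence $Y$ is locally Lipschitz. The next lemma shows that the enlargement in (3) amounts to letting the tilt $a$ vary. A related interpretation of pseudosubgradients through canonical perturbations appears in [8].

**Lemma 2** *For every $z\in\mathbb R^p$,*

$$D^*S(\bar x)(z)=J\Psi(\bar x)\,\partial[f_z(\cdot,0)](\bar\lambda),\qquad D^*_{R^\gamma}S(\bar x)(z)=J\Psi(\bar x)\,\pi\,\partial f_z(\bar\lambda,0).\tag{7}$$

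*Proof* The first identity follows from $S=Y(\Psi(\cdot),0)$. For the second, let $\tilde S(x,a):=Y(\Psi(x),a)$. We have $r=R^\gamma(x,y)$ if and only if $r-\nabla F(y)\in\partial G_x(y-\gamma r)$. Thus $\operatorname{gph}R^\gamma=\Theta^{-1}(\operatorname{gph}\tilde S)$, where

$$\Theta(x,y,r):=\big(x,\ \nabla F(y)-\nabla F(y-\gamma r)-r,\ y-\gamma r\big).$$

This map is $C^1$. Its derivative at $(\bar x,\bar y,0)$ is $(\dot x,\dot y,\dot r)\mapsto(\dot x,-(I-\gamma H)\dot r,\dot y-\gamma\dot r)$, which is invertible. The limiting normals to $\operatorname{gph}R^\gamma$ at that point are therefore exactly the vectors

$$\big(x^*,\,-z,\,\gamma z-(I-\gamma H)a^*\big)\quad\text{with}\quad(x^*,a^*)\in D^*\tilde S(\bar x,0)(z).$$

Scalarization and the change of variables $\lambda=\Psi(x)$ finish the proof. □

By Lemma 1(iii), the inclusion (3) therefore holds without any qualification condition.

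### 3.2 Flat directions and symmetries of the regularizer

For an affine vector field $X(y)=My+y_0$, let $Q_X$ be its time-one flow. This is an affine bijection with linear part $\exp(M)$. We call $X$ a *symmetry* if $g\circ Q_{tX}=g$ for all $t\in\mathbb R$. The symmetries form a linear space $\mathfrak S$, possibly $\{0\}$, namely the Lie algebra of the closed group of affine bijections preserving $g$. We fix a norm on $\mathfrak S$ and set

$$\tau_X:=HX(\bar y)+M^\top\nabla F(\bar y),\qquad E:=\{\tau_X\mid X\in\mathfrak S\},\qquad T:=\{X(\bar y)\mid X\in\mathfrak S\}.$$

The vector $\tau_X$ is the gradient of $\langle\nabla F(\cdot),X(\cdot)\rangle$ at $\bar y$. It is also the first-order tilt produced by replacing $F$ with $F_X:=F\circ Q_X$:

$$\rho(X,y):=\nabla F_X(y)-\nabla F(y)-\tau_X=o(\|X\|)\quad\text{as }(X,y)\to(0,\bar y).\tag{8}$$

Indeed, $\rho$ is $C^1$, $\rho(0,\cdot)=0$, and the derivative of $\rho$ in $X$ vanishes at $(0,\bar y)$.

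**Lemma 3** *(i) If $y=Y(\lambda,a)$ and $X\in\mathfrak S$, then $\langle\nabla F(y)+a,X(y)\rangle=0$.*

*(ii) We have $T\cap E^\perp=\{0\}$.*

*Proof* Since $g$ is constant along the flow, $t=0$ minimizes $F(Q_{tX}y)+\langle a,Q_{tX}y\rangle$. This gives (i). Similarly, quadratic growth gives

$$F(Q_{tX}\bar y)-F(\bar y)\ge\tfrac\mu2\|Q_{tX}\bar y-\bar y\|^2.$$

Expanding to second order in $t$ yields $\langle\tau_X,X(\bar y)\rangle\ge\mu\|X(\bar y)\|^2$, which proves (ii). □

**Definition 1** (Flat directions) A vector $w$ is *flat* at $\bar x$ if there are $y_k\to\bar y$ such that

$$\operatorname{dist}(0,\partial\varphi_{\bar x}(y_k))\to0\qquad\text{and}\qquad\max_i\max_{\zeta\in\partial g_i(y_k)}|\langle\zeta,w\rangle|\to0.$$

We denote the set of flat vectors by $\mathcal Z$.

Our two hypotheses are the *rank condition* and the *transversality condition*:

$$\text{every }J\in\partial_Bg(\bar y)\text{ is injective},\tag{RC}$$

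$$\mathcal Z\cap E^\perp=\{0\}.\tag{TC}$$

No convex hull is taken in (RC). For $g_i(y)=|y_i|$, the limiting Jacobians are diagonal sign matrices, although their convex hull may contain zero.

**Lemma 4** *Condition (RC) implies $\mathcal Z=\{0\}$, and hence (TC).*

*Proof* Let $w$ be flat, with sequence $y_k$, and choose $J_k\in\partial_Bg(y_k)$. The $i$-th row of $J_k$ lies in $\partial g_i(y_k)$, so $J_kw\to0$. The sequence $J_k$ is bounded. Any cluster point $J$ belongs to $\partial_Bg(\bar y)$ and satisfies $Jw=0$, so $w=0$. □

### 3.3 Trading a tilt for a change of weights

Given $(\lambda,a)$, write

$$y:=Y(\lambda,a),\qquad v:=-\nabla F(y)-a,\qquad C:=\sum_i\lambda_i\partial g_i(y).$$

By optimality, $v=\sum_i\lambda_iv_i$ for some $v_i\in\partial g_i(y)$. Fix any such choice, let $V$ be the matrix with rows $v_i$, and define

$$B_i(u):=g_i(y+u)-g_i(y)-\langle v_i,u\rangle\ge0,\qquad B:=\sum_i\lambda_iB_i,\qquad\Sigma:=(C-v)\cap(v-C).$$

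The set $\Sigma$ is compact, convex and symmetric. It measures the slack in the optimality condition. The max formula for convex directional derivatives and the subgradient inequality give

$$\sigma(u;C-v)=\lim_{t\downarrow0}\frac{B(tu)}t,\qquad|\langle s,u\rangle|\le B(u)\quad\text{for all }s\in\Sigma.\tag{9}$$

The next lemma says that weights, slack and symmetries together produce every small tilt, uniformly near the reference point.

**Lemma 5** (Uniform covering) *Under (TC) there is $c>0$ such that, for all $(\lambda,a)$ near $(\bar\lambda,0)$ and every choice of $V$,*

$$c\,\mathbb B\subseteq V^\top\mathbb B+\Sigma+\{\tau_X\mid X\in\mathfrak S,\ \|X\|\le1\}.$$

*Proof* Suppose not. The three summands are compact convex sets containing $0$. By separation, there are $(\lambda_k,a_k)\to(\bar\lambda,0)$, choices $V_k$, and unit vectors $w_k\to w$ at which all three support functions tend to zero. Thus

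$$V_kw_k\to0,\qquad w\in E^\perp,\qquad\sigma(w_k;\Sigma_k)<\varepsilon_k\ \text{ for some }\varepsilon_k\to0.$$

We show that $w$ is flat, which contradicts (TC). We omit the index $k$ where convenient.

By (4), we can write $w_k=u^+-u^-$ with $\sigma(u^\pm;C-v)<\varepsilon$. By (9), there is $t\in(0,\varepsilon)$ such that

$$\|tu^\pm\|\le\varepsilon,\qquad B(tu^\pm)\le t\varepsilon.$$

The midpoint $u^0:=t(u^++u^-)/2$ then satisfies $B(u^0)\le t\varepsilon$. As in the Brøndsted–Rockafellar argument, we move to a nearby point with a small subgradient. Let $u:=\operatorname{prox}_{tB}(u^0)$. Since $B\ge0$ and $B(u)+\|u-u^0\|^2/(2t)\le B(u^0)$, we obtain

$$\|u-u^0\|\le t\sqrt{2\varepsilon},\qquad\frac{u^0-u}t\in\partial B(u)=\sum_i\lambda_i\partial g_i(y+u)-v.$$

Put $\hat y_k:=y+u$, so that $\hat y_k\to\bar y$. We have $v\to-\nabla F(\bar y)$ and $\lambda\to\bar\lambda$, and subgradients are locally bounded. The last inclusion therefore implies $\operatorname{dist}(0,\partial\varphi_{\bar x}(\hat y_k))\to0$.

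Now let $\zeta\in\partial g_i(\hat y_k)$, so that $\zeta-v_i\in\partial B_i(u)$. Note that $u^0\pm tw_k/2=tu^\pm$. For large $k$, the function $B_i$ is $2\ell$-Lipschitz on a ball containing all the points involved. Using $B_i(u)\ge0$, we get

$$\pm\tfrac t2\langle\zeta-v_i,w_k\rangle\le B_i(u\pm tw_k/2)\le B_i(tu^\pm)+2\ell\|u-u^0\|\le t\big(\varepsilon/\lambda_i+2\ell\sqrt{2\varepsilon}\big).$$

Dividing by $t$ and using $V_kw_k\to0$ and $w_k\to w$, we conclude that $\langle\zeta,w\rangle\to0$ uniformly in $\zeta$ and $i$. Hence $w\in\mathcal Z$. □

We next use this covering to reproduce both a tilted solution and, approximately, its response to the weights.

**Proposition 6** *Assume (TC). For every $(\lambda,a)$ near $(\bar\lambda,0)$ there are $\lambda'\in(0,\infty)^m$, $X\in\mathfrak S$ and $\omega\ge0$ such that $Y(\lambda',0)=Q_X(Y(\lambda,a))$ and, for all sufficiently small $\delta$,*

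$$\big\|[Y(\lambda'+\delta,0)-Y(\lambda',0)]-[Y(\lambda+\delta,a)-Y(\lambda,a)]\big\|\le\omega\|\delta\|.\tag{10}$$

*Moreover, $\|\lambda'-\lambda\|+\|X\|=O(\|a\|)$ and $\omega\to0$ as $(\lambda,a)\to(\bar\lambda,0)$.*

*Proof* We may assume $\|y-\bar y\|\le1/2$.

*Step 1 (Choice of the weights).* Decompose the vectors $ce_j$ by Lemma 5 and extend linearly. With $\kappa:=\sqrt p/c$, this gives linear maps $b\mapsto\eta_b,s_b,X_b$ such that

$$b=V^\top\eta_b+s_b+\tau_{X_b},\qquad\|\eta_b\|,\|X_b\|\le\kappa\|b\|,\qquad s_b\in\kappa\|b\|\Sigma.$$

By (8), $\|\rho(X,y)\|\le\|X\|/(2\kappa)$ near $(0,\bar y)$. Hence the continuous map $b\mapsto a-\rho(X_b,y)$ sends $2\|a\|\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $b$. Write $\eta,s,X$ for the corresponding values, and put $\lambda':=\lambda+\eta$. Then

$$\nabla F_X(y)+V^\top\eta+s=\nabla F(y)+b+\rho(X,y)=\nabla F(y)+a=-V^\top\lambda,$$

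that is, $\nabla F_X(y)+V^\top\lambda'=-s$.

*Step 2 (Comparison of the gaps).* Let $\Gamma_1(u)$ be the increment of $F+\langle\lambda,g\rangle+\langle a,\cdot\rangle$ from $y$ to $y+u$. Let $\Gamma_2(u)$ be the corresponding increment of $F_X+\langle\lambda',g\rangle$. Write $D_F(u):=F(y+u)-F(y)-\langle\nabla F(y),u\rangle$, and define $D_{F_X}$ in the same way. By Step 1,

$$\Gamma_1=D_F+B,\qquad\Gamma_2=D_{F_X}+B+\sum_i\eta_iB_i-\langle s,\cdot\rangle.$$

Using (9) and $D_F(u)\ge\frac\mu2\|u\|^2$, we obtain

$$|\Gamma_2-\Gamma_1|\le\varepsilon\,\Gamma_1\quad\text{on }\tfrac12\mathbb B,\tag{11}$$

where

$$\varepsilon:=\mu^{-1}\max_{\bar y+\mathbb B}\|\nabla^2F_X-\nabla^2F\|+\max_i\frac{|\eta_i|}{\lambda_i}+2\kappa\|a\|.$$

This quantity tends to zero as $(\lambda,a)\to(\bar\lambda,0)$, so we may assume $\varepsilon\le1/2$. The convex function $\Gamma_2$ is then nonnegative near $0$. Thus $y$ minimizes $F_X+\langle\lambda',g\rangle=(F+\langle\lambda',g\rangle)\circ Q_X$, which means that $Y(\lambda',0)=Q_X(y)$.

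*Step 3 (Comparison of the increments).* Put

$$u_1:=Y(\lambda+\delta,a)-y,\qquad u_2:=Q_X^{-1}(Y(\lambda'+\delta,0))-y.$$

Then $u_j$ minimizes $\Gamma_j+\Delta$, where $\Delta(u):=\langle\delta,g(y+u)-g(y)\rangle$. For small $\delta$, both points lie in $\frac12\mathbb B$. Comparing with $u=0$ and using (11) gives

$$\tfrac\mu2\|u_j\|^2\le\Gamma_1(u_j)\le2\Gamma_j(u_j)\le2\ell\|\delta\|\,\|u_j\|.$$

Hence $\|u_j\|\le4\ell\|\delta\|/\mu$ and $\Gamma_1(u_j)\le8\ell^2\|\delta\|^2/\mu$. Since $\lambda+\delta$ has positive entries, $\Gamma_1+\Delta$ is $\mu$-strongly convex. The optimality of $u_1$, that of $u_2$, and (11) give, in turn,

$$\begin{aligned}\tfrac\mu2\|u_2-u_1\|^2&\le(\Gamma_1+\Delta)(u_2)-(\Gamma_1+\Delta)(u_1)\\&\le(\Gamma_1-\Gamma_2)(u_2)-(\Gamma_1-\Gamma_2)(u_1)\le16\,\varepsilon\,\ell^2\|\delta\|^2/\mu.\end{aligned}$$

The left-hand side of (10) equals $\|\exp(M)u_2-u_1\|$. So (10) holds with $\omega:=\big(6\sqrt\varepsilon+4\|\exp(M)-I\|\big)\ell/\mu$. □

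### 3.4 The exact formula and its application to sparse regularizers

We can now prove the main result.

**Theorem 7** (Exactness of the residual-enlarged subdifferential) *Let Assumptions 1 and 2 hold. Suppose that (RC), or more generally (TC), holds at $\bar x$. Then*

$$D^*S(\bar x)(z)=D^*_{R^\gamma}S(\bar x)(z)\quad\text{for all }z\in\mathbb R^p,\qquad\text{and}\qquad\partial\Phi(\bar x)=\partial_R^\gamma\Phi(\bar x).$$

*Proof* By (5), (7) and Lemma 1(iii), it suffices to prove $\pi\,\partial f_z(\bar\lambda,0)\subseteq\partial[f_z(\cdot,0)](\bar\lambda)$. Let $\xi$ belong to the left-hand side. The $\lambda$-component of a Fréchet subgradient is a partial Fréchet subgradient. Hence there are $(\lambda_k,a_k)\to(\bar\lambda,0)$ and $\xi_k\to\xi$ with

$$\xi_k\in\hat\partial[f_z(\cdot,a_k)](\lambda_k).$$

Proposition 6 provides $\lambda_k'\to\bar\lambda$ and $\omega_k\to0$, and (10) gives

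$$\xi_k\in\hat\partial_{\omega_k\|z\|}[f_z(\cdot,0)](\lambda_k').$$

Lemma 1(i) now yields $\xi\in\partial[f_z(\cdot,0)](\bar\lambda)$. □

*Remark 1* The graph of $(x,y)\mapsto\partial\varphi_x(y)$ is $\{(x,y,-a)\mid y=\tilde S(x,a)\}$. Replacing $R^\gamma$ by this mapping therefore gives the same enlarged coderivative. For problem (1) under (TC), the limiting adjoint inclusion of [9, Lemma 3.6] is thus an equality. Likewise, the pseudosubgradients that [8] constructs from subspaces of the graph of this coderivative are limiting subgradients.

**Corollary 8** *In each of the following cases, (TC) and the conclusions of Theorem 7 hold for every $F$ satisfying Assumption 1 and every $\bar x$.*

*(i) The penalties include $|y_1|,\dots,|y_p|$, and the remaining ones are arbitrary finite convex functions.*

*(ii) (Generalized Lasso) $g_i(y)=|\langle d_i,y\rangle|$, with arbitrary vectors $d_i$.*

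*(iii) (Group Lasso) $g_i(y)=\|y_{I_i}\|$, where $I_1,\dots,I_m$ partition the coordinates.*

*(iv) (Weighted nuclear norm) $y\in\mathbb R^{m\times m}$, and $g_i(y)$ is the sum of the $i$ largest singular values of $y$.*

*Proof* In case (i), every limiting Jacobian has a row $e_j$ or $-e_j$ for each $j$, so (RC) holds. In case (ii), $\partial g_i(y)$ always contains $d_i$ or $-d_i$. A flat vector $w$ is therefore orthogonal to every $d_i$, and the constant field $X\equiv w$ is a symmetry. Thus $\mathcal Z\subseteq T$, and Lemma 3(ii) applies. Cases (iii) and (iv) are proved in Appendix A. □

Case (i) allows isotropic total variation, overlapping group norms or a nuclear norm to be added to the weighted $\ell_1$ norm. Case (ii) covers the fused Lasso and anisotropic total variation on any graph, where multipliers need not be unique.

For the weighted $\ell_1$ norm we obtain an explicit description. Let

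$$\mathcal I:=\{i\mid\bar y_i\ne0\},\qquad\mathcal A:=\{i\mid|\nabla_iF(\bar y)|<\bar\lambda_i\},$$

and let $\mathcal B$ contain the remaining (biactive) indices. Let $D$ be the diagonal matrix with $D_{ii}=-\operatorname{sign}\nabla_iF(\bar y)$.

**Corollary 9** *Let $g_i(y)=|y_i|$ for $i=1,\dots,p=m$. Then $\partial\Phi(\bar x)$ consists exactly of the vectors $\nabla_xL+J\Psi(\bar x)Dq$ for which $q$ and $r:=Hq+\nabla_yL$ satisfy*

$$q_i=0\ \ (i\in\mathcal A),\qquad r_i=0\ \ (i\in\mathcal I),\qquad q_ir_i=0\ \text{ or }\ D_{ii}q_i<0<D_{ii}r_i\ \ (i\in\mathcal B).$$

*Every selection in [1, Corollary 13] is a limiting subgradient of $\Phi$.*

*Proof* By [1, Corollary 9 and Lemma 12], $\partial_R^\gamma\Phi(\bar x)$ consists of the vectors $\nabla_xL-\gamma J\Psi(\bar x)Dv^*$ for which $\zeta:=\nabla_yL+(I-\gamma H)v^*$ satisfies the following conditions. On $\mathcal A$, $v_i^*=0$. On $\mathcal I$, $v_i^*=\zeta_i$. On $\mathcal B$, one of these two equations holds, or $0\le D_{ii}v_i^*\le D_{ii}\zeta_i$. Substitute $q=-\gamma v^*$, so that $r=\zeta-v^*$, and apply Theorem 7. □

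## 4 On the computation of a subgradient

For general penalties, a closed form of $D^*R^\gamma$ may be unavailable. We therefore use a selection based only on lower-level solves. For $z:=\nabla_yL$ and $t>0$, set

$$y_t:=Y(\bar\lambda,tz),\qquad\xi_t(z):=\frac{g(y_t)-g(\bar y)}t,\qquad h_t:=\nabla_xL+J\Psi(\bar x)\xi_t(z).$$

For smooth problems this is the perturbation formula of Domke [12] and of equilibrium propagation [13]. The vectors $h_t$ stay bounded as $t\downarrow0$. Part (ii) below follows the idea of the derivative–coderivative inclusion of Rockafellar and Zagrodny [14].

**Lemma 10** *(i) Every cluster point of $h_t$ as $t\downarrow0$ belongs to $\operatorname{co}\partial_R^\gamma\Phi(\bar x)$.*

*(ii) If $Y$ is directionally differentiable at $(\bar\lambda,0)$, then $h_t$ converges to an element of $\partial_R^\gamma\Phi(\bar x)$.*

*Proof* Let $W$ be the optimal value of the problem defining $Y$. By Danskin's theorem, $\nabla W=(g\circ Y,Y)$. Put $\bar u:=(\bar\lambda,0)$, $d:=(0,z)$ and

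$$A_t(u):=t^{-1}\big(\nabla W(\bar u+tu)-\nabla W(\bar u)\big).$$

Then $f_z=\langle d,\nabla W\rangle$ and $\xi_t(z)=\pi A_t(d)$.

(i) The vector $A_t(d)$ is the gradient at $\bar u$ of

$$u\mapsto\frac{W(u+td)-W(u)}t=\int_0^1f_z(u+std)\,ds.$$

For each direction $\delta$, the quantity $\limsup_{t\downarrow0}\langle A_t(d),\delta\rangle$ is therefore at most the Clarke directional derivative of $f_z$ at $\bar u$ in direction $\delta$. So all cluster points of $A_t(d)$ lie in $\operatorname{co}\partial f_z(\bar u)$, and (7) applies.

(ii) The maps $A_t$ are equi-Lipschitz on bounded sets and converge pointwise, because $g$ is locally Lipschitz and directionally differentiable. They thus converge locally uniformly to a continuous, positively homogeneous map $A$. As a locally uniform limit of gradients, $A$ is the gradient of $P(u):=\frac12\langle A(u),u\rangle$. The identity

$$\langle d,A(u)\rangle=2P(u)-\langle u-d,A(u)\rangle$$

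shows that $\langle d,A\rangle$ is differentiable at $d$, with gradient $A(d)$. The Fréchet subgradients of $\langle d,A_t\rangle$ at $u$ are those of $f_z$ at $\bar u+tu$. Lemma 1(ii) gives $A(d)\in\partial f_z(\bar u)$, and (7) applies again. □

Under (TC) this selection is a true subgradient. It is also free of gradient starvation, in the sense of part (iii) below.

**Theorem 11** *Assume (TC).*

*(i) Every cluster point of $h_t$ is a Clarke subgradient of $\Phi$ at $\bar x$.*

*(ii) If $Y$ is directionally differentiable at $(\bar\lambda,0)$, in particular if $F$ and $g$ are definable, then $h_t$ converges to an element of $\partial\Phi(\bar x)$.*

*(iii) If $\nabla_xL=0$, then $h_t\to0$ if and only if $0\in\hat\partial\Phi(\bar x)$.*

*Proof* Parts (i) and (ii) follow from Lemma 10 and Theorem 7, since locally Lipschitz definable maps are directionally differentiable. For (iii), we must show that the following are equivalent:

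$$\text{(a)}\ \ \xi_t(z)\to0,\qquad\qquad\text{(b)}\ \ 0\in\hat\partial[f_z(\cdot,0)](\bar\lambda).$$

*Step 1 (Reduction to $z\in T^\perp$).* Let $X\in\mathfrak S$. Lemma 3(i) gives $\langle\tau_X,Y(\lambda,0)-\bar y\rangle=o(\|\lambda-\bar\lambda\|)$. So (b) is unchanged when $z$ is replaced by $z+\tau_X$.

The point $\tilde y_t:=Q_{tX}^{-1}(y_t)$ minimizes $F_{tX}+t\langle z,Q_{tX}(\cdot)\rangle+G_{\bar x}$. Hence $\tilde y_t=Y(\bar\lambda,a_t)$, where by (8)

$$a_t=\nabla F_{tX}(\tilde y_t)-\nabla F(\tilde y_t)+t\exp(tM)^\top z=t(z+\tau_X)+o(t).$$

As $g(\tilde y_t)=g(y_t)$, we get $\xi_t(z)=\xi_t(z+\tau_X)+o(1)$. So (a) is unchanged too. By Lemma 3(ii), $T^\perp+E=\mathbb R^p$, and we may assume $z\in T^\perp$.

*Step 2 ((a) implies (b)).* Let $(y_t-\bar y)/t\to q$ along a sequence $t\downarrow0$. Lemma 3(i) at $y_t$ and at $\bar y$ gives $\langle\tau_X,q\rangle=-\langle z,X(\bar y)\rangle=0$ for all $X\in\mathfrak S$. Thus $q\in E^\perp$.

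By (a), $g'(\bar y;q)=0$. For every $\zeta\in\partial g_i(y_t)$ we then have, along the sequence,

$$\pm\langle\zeta,q\rangle\le\frac{g_i(y_t\pm tq)-g_i(y_t)}t\longrightarrow\pm g_i'(\bar y;q)=0.$$

Since $-tz\in\partial\varphi_{\bar x}(y_t)$, the vector $q$ is flat. By (TC), $q=0$. It follows that $y_t-\bar y=o(t)$.

Fix $n>0$, and let $y:=Y(\bar\lambda+\delta,0)$ and $t:=n\|\delta\|$. For small $\delta$, (6) gives

$$\|y-\bar y\|\le\frac\ell\mu\|\delta\|,\qquad\langle z,y-y_t\rangle\ge-\frac\ell n\|y-y_t\|.$$

Consequently $\liminf_{\delta\to0}\langle z,y-\bar y\rangle/\|\delta\|\ge-\ell^2/(\mu n)$. Letting $n\to\infty$ proves (b).

*Step 3 ((b) implies (a)).* Proposition 6 at $(\bar\lambda,tz)$ gives $\lambda_t'=\bar\lambda+O(t)$ and $X_t=O(t)$ with

$$Y(\lambda_t',0)=Q_{X_t}(y_t)=y_t+X_t(\bar y)+o(t).$$

From $z\in T^\perp$ and (b), we obtain $\langle z,y_t-\bar y\rangle\ge-o(t)$. By (6),

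$$\mu\|y_t-\bar y\|^2\le-t\langle z,y_t-\bar y\rangle\le o(t^2),$$

and (a) follows. □

## 5 On the role of the rank condition

Condition (RC) is preserved when further penalties are added. For smooth or polyhedral penalties, it characterizes exactness that is stable under such additions.

**Theorem 12** *Let $p\ge2$, and suppose that the $g_i$ are all polyhedral or all $C^2$. The following are equivalent.*

*(i) Condition (RC) holds at every point of $\mathbb R^p$.*

*(ii) For every finite family of convex penalties containing $g_1,\dots,g_m$, equality holds in (3) for all admissible $F$, $L$ and $\bar x$.*

*Proof* Theorem 7 shows that (i) implies (ii). If (i) fails, then in both cases there is a point near which $g$ is $C^2$ and at which $Jg$ is not injective. Choose orthonormal coordinates centered there, with $Jg(0)e_2=0$. Define

$$\theta(y):=\max\{|y_2|-y_1,0\}+\sum_{j\ge3}|y_j|,\qquad K:=\{\theta=0\},\qquad g_{m+1}(y):=y_1+\theta(y).$$

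Let $L:=-y_2$, and fix any $\bar x\in\mathbb R^{m+1}$. Put $\phi_\lambda:=F+\sum_{i\le m}\lambda_ig_i+\lambda_{m+1}y_1$. Choose $F$ quadratic with $\nabla\phi_{\bar\lambda}(0)=0$ and $\nabla^2\phi_{\bar\lambda}(0)=\beta I$, where $\beta$ is large enough for $F$ to be strongly convex. Then $\bar y=0$.

Since $\theta\ge\operatorname{dist}(\cdot,K)$, subgradients of $\theta$ outside $K$ have norm at least one. For $(\lambda,a)$ near $(\bar\lambda,0)$, the point $y=Y(\lambda,a)$ therefore lies in $K$ and satisfies

$$y=\operatorname{proj}_K\big(y-\beta^{-1}(\nabla\phi_\lambda(y)+a)\big).$$

The argument of the projection is $C^1$, and its derivative in $y$ vanishes at the reference point. As $K$ is a cone and $Y$ is Lipschitz, it follows that

$$Y'((\bar\lambda,0);(\delta,b))=\beta^{-1}\operatorname{proj}_K\big(-\nabla\phi_{\bar\lambda+\delta}(0)-b\big).$$

In the direction $(0,-e_2)$ this equals $(e_1+e_2)/(2\beta)$. By Lemma 10(ii), $\partial_R^\gamma\Phi(\bar x)$ contains a vector with last entry $\psi'(\bar x_{m+1})/(2\beta)\ne0$.

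We now compute $\partial\Phi(\bar x)$. Let $u(\lambda)$ minimize $\phi_\lambda$ on $\Pi:=\operatorname{span}\{e_1,e_2\}$. This map is $C^1$ near $\bar\lambda$. The gradient of $\phi_\lambda|_\Pi$ at $0$ is $s(\lambda)e_1$, with $s$ affine and $s(\bar\lambda)=0$. Integrating the Hessian along $[0,u(\lambda)]$ gives

$$u(\lambda)=-s(\lambda)\big(\beta^{-1}e_1+o(1)\big).$$

Thus $\nabla u_2(\bar\lambda)=0$. Near $\bar\lambda$, we have $Y(\lambda,0)=u(\lambda)$ if $s(\lambda)\le0$, and $Y(\lambda,0)=0$ if $s(\lambda)\ge0$. The Lipschitz modulus of $\Phi$ at $\bar x$ is therefore zero. So $\partial\Phi(\bar x)=\{0\}$, and (ii) fails. □

Failures of this kind require special data. The proof below is Fort's generic continuity argument [15]; see [16] for definable counterparts.

**Theorem 13** *Under Assumptions 1 and 2 alone, there is a meager set $\mathcal N\subset\mathbb R^p$ with the following property. For $a\notin\mathcal N$, the problem with fidelity term $F+\langle a,\cdot\rangle$ satisfies the conclusions of Theorem 7 for all $\bar x$ and $L$. If $F$ and $g$ are definable, $\mathcal N$ can be taken definable and of dimension less than $p$.*

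*Proof* Let $\mathcal N$ be the set of $a$ for which $\partial[f_z(\cdot,a)](\lambda)\ne\pi\,\partial f_z(\lambda,a)$ for some $(\lambda,z)$. By Lemma 2, exactness holds outside $\mathcal N$. The set

$$\mathcal G(a):=\{(\lambda,z,\xi)\mid\xi\in\partial[f_z(\cdot,a)](\lambda)\}$$

is closed in $(0,\infty)^m\times\mathbb R^p\times\mathbb R^m$, because the limiting normal cone mapping has closed graph. For $U$ in a countable base of this space, the set $O_U:=\{a\mid\mathcal G(a)\cap U\ne\emptyset\}$ is open by Lemma 1(ii). Its boundary is thus nowhere dense.

Suppose that $a$ lies on none of these boundaries, and let $\xi\in\pi\,\partial f_z(\lambda,a)$. Then $(\lambda,z,\xi)$ is a limit of points of $\mathcal G(a_k)$ with $a_k\to a$. For every basic neighborhood $U$ of this triple, $a$ belongs to the closure of $O_U$, and hence to $O_U$. By closedness, $(\lambda,z,\xi)\in\mathcal G(a)$. Together with Lemma 1(iii), this gives $a\notin\mathcal N$.

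So $\mathcal N$ is meager. In the definable case it is a definable set with empty interior, and therefore has dimension less than $p$. □

## 6 Conclusions and future work

A first-order condition on the penalties makes the Forward–Backward estimate of [1] exact, including at degenerate points. Under this condition, the adjoint system characterizes the limiting subdifferential, and subgradients can be approximated with one additional lower-level solve.

Two questions remain. For isotropic total variation or overlapping groups without feature-wise $\ell_1$ terms, our results give exactness only where (TC) holds or for generic tilts, and a description of the exceptional data would be useful. We have also not studied the convergence of outer algorithms, for which Theorem 11(iii) suggests a stationarity measure.

## Appendix A Proof of Corollary 8(iii) and (iv)

Let $w\in\mathcal Z\cap E^\perp$, with $y_k\to\bar y$ as in Definition 1. There are $v_k\in\partial G_{\bar x}(y_k)$ with $v_k\to\bar v:=-\nabla F(\bar y)$. By Lemma 3(ii), it suffices to show that $w\in T$. We use the following observation: if $X$ is a linear skew-adjoint symmetry with $X(\bar y)=0$, then $\tau_X=X(\bar v)$, and so

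$$\langle w,X(\bar v)\rangle=0.\tag{A1}$$

**Case (iii).** We regard blocks as vectors of $\mathbb R^p$, extended by zero. Fix $I=I_i$ with $w_I\ne0$. Flatness forces $(y_k)_I\ne0$ for large $k$, since otherwise $\partial g_i(y_k)$ is the unit ball of the block. The unit vectors $(y_k)_I/\|(y_k)_I\|=(v_k)_I/\bar\lambda_i$ converge to $n:=\bar v_I/\bar\lambda_i$. Thus $\bar y_I=\|\bar y_I\|n$, and flatness gives $n\perp w_I$.

The field $X(y):=(w_In^\top-nw_I^\top)y$ is a skew-adjoint symmetry, with $X(\bar y)=\|\bar y_I\|w_I$ and $X(\bar v)=\bar\lambda_iw_I$. By (A1), $\bar y_I\ne0$, so $w_I\in T$. Summing over the blocks gives $w\in T$.

**Case (iv).** Let $\theta_l(s)$ be the sum of the $l$ largest absolute entries of $s\in\mathbb R^m$. By Lewis's subdifferential formula [17], there are orthogonal matrices $U_k,\tilde U_k$ such that

$$y_k=U_k\operatorname{diag}(s^k)\tilde U_k^\top,\qquad v_k=U_k\operatorname{diag}(r^k)\tilde U_k^\top,\qquad r^k\in\sum_l\bar\lambda_l\,\partial\theta_l(s^k),$$

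where $s^k$ lists the singular values in nonincreasing order. After passing to a subsequence and changing orthonormal bases, we may assume $U_k,\tilde U_k\to I$, $s^k\to\bar s$ and $r^k\to\bar r$.

Let $P_l:=\operatorname{diag}(e_1+\dots+e_l)$. Since $U_kP_l\tilde U_k^\top\in\partial g_l(y_k)$ for all $l$, the diagonal of $w$ vanishes. So $w$ is a combination of the mutually orthogonal matrices $Z=e_je_i^\top\pm e_ie_j^\top$ with $i<j$. Fix one with $\langle w,Z\rangle\ne0$. We show that $Z\in T$.

Put $\Omega:=e_je_i^\top-e_ie_j^\top$, $X(y):=\Omega y\mp y\Omega$ and $\alpha(s):=s_i\mp s_j$. Then $X$ is a skew-adjoint symmetry, and $X(\operatorname{diag}s)=\alpha(s)Z$.

Suppose that $\alpha(s^k)=0$ infinitely often. For these $k$, the isometry $Q_{tX}$ fixes $\operatorname{diag}s^k$, so $U_kQ_{tX}(P_i)\tilde U_k^\top\in\partial g_i(y_k)$. Flatness gives $\langle w,Q_{tX}(P_i)\rangle=0$ for all $t$. Differentiating at $t=0$ yields $\langle w,Z\rangle=0$, a contradiction.

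Hence $\alpha(s^k)>0$ for large $k$. Each $\theta_l$ is invariant under reflection in $\ker\alpha$, so $\alpha\ge0$ on $\partial\theta_l(s^k)$. With $s^k_{m+1}:=0$, let $l\ge i$ be the first index with $s_l^k>s_{l+1}^k$. When $\alpha(s)=s_i-s_j$, this index satisfies $l<j$. For either sign, $\partial\theta_l(s^k)=\{e_1+\dots+e_l\}$ and $\alpha(e_1+\dots+e_l)\ge1$. It follows that $\alpha(\bar r)\ge\min_l\bar\lambda_l>0$.

If $\alpha(\bar s)=0$, then (A1) gives $\alpha(\bar r)\langle w,Z\rangle=0$, which is impossible. Thus $Z=X(\bar y)/\alpha(\bar s)\in T$, and consequently $w\in T$. □
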